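\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calG}{{\cal G}}
\newcommand{\calF}{{\cal F}}
\newcommand{\calE}{{\cal E}}
\newcommand{\calR}{{\cal R}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Rate-optimal ordering for directed acyclic graph\\ auto-regressive (DAGAR) models on irregular maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DAGAR prior for areal data requires an ordering of the regions, which is usually regarded as a harmless choice. We show that the ordering determines the rate at which a bounded latent surface is recovered from Gaussian data with known precisions and no covariates. We construct an ordering from the adjacency graph alone. With it, the usual DAGAR posterior mean satisfies, on every connected graph of bounded degree, the error bound of optimally tuned local averaging, up to a constant factor and an additive logarithmic term. For equal precisions and maps with regular volume growth, it is adaptively minimax over all H\"older classes of order at most one. In particular, for Lipschitz surfaces on a two-dimensional map with $k$ regions, its mean square error is of order $k^{-1/2}$. The general bound also holds for tempered posteriors with Poisson counts. Other orderings fall short, already for equal precisions, however the hyperparameters are chosen. On the square grid, every ordering that makes the prior homoskedastic has worst-case error at least of order $k^{-3/7}$, and this is the exact rate of the customary diagonal ordering. On bounded-degree graphs, almost all orderings are inconsistent. Finally, on certain planar graphs with unequal precisions, conditional autoregressive priors and the order-free DAGAR prior cannot improve on $k^{-3/8}$, while the new ordering still gives $k^{-1/2}$.

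\vskip 5mm
\noindent\textbf{Keywords:} Areal data, Bayesian inference, Directed acyclic graphs, Disease mapping, Minimax rates
\end{abstract}

\section{Introduction}\label{sec:intro}

A disease map is an estimate of a risk surface from noisy measurements on a collection of regions. Bayesian methods stabilize these measurements through a prior that ties adjacent regions together, most often the conditional autoregressive (CAR) prior of \citet{besag74} or one of its variants. Real maps have irregular adjacency graphs and very uneven populations. One would therefore like a prior that is sparse, uses only the adjacency graph, and is known to recover the surface well whatever that graph may be.

\citet{datta19} introduced the directed acyclic graph auto-regressive (DAGAR) model as an alternative to the CAR model. The regions are listed in some order and each random effect is regressed on those of its neighbors that come earlier. The prior is proper and has an explicit sparse Cholesky factor. On suitably ordered trees and diagonally ordered grids, they proved that it has constant variance and that its parameter $\rho$ is the correlation between neighbors. They also studied the effect of the ordering, through Frobenius distances between precision matrices and through simulations with four sweeps across the map of the United States, and found it to be small. Their evidence on recovery of the latent surface is numerical, and we know of no subsequent convergence rates for the model.

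Rates are available for some related priors. \citet{kvz17} obtain adaptive rates for priors built from the graph Laplacian, assuming that its eigenvalues grow like those of a lattice. \citet{ckp14} treat metric spaces that satisfy heat kernel estimates. For point-referenced data, \citet{guinness18} showed numerically that coarse-to-fine orderings improve Vecchia approximations, and \citet{szabo24} proved minimax rates for Vecchia priors with specially designed conditioning sets in Euclidean space. The last three constructions do not use the adjacency structure that defines DAGAR, and all the rate results rely on some regularity of the domain. Outside the Bayesian setting, \citet{padilla18} use a depth-first ordering to obtain a guarantee on every graph for signals of bounded variation. That guarantee is the one-dimensional rate, whatever the dimension of the graph.

We propose a \emph{skeleton ordering}, which first lays a sparse network of long shortest paths across the map and then fills it in with shorter and shorter ones. Nothing else in the model is changed, including the hyperpriors. Our main result bounds the error of the posterior mean, for Gaussian data with known precisions, on every connected graph of bounded degree. The bound involves only the packing numbers of the graph and the modulus of continuity of the surface. Bounds of this form are classical for local averaging with a well chosen bandwidth \citep[see, e.g.,][]{kulkarni95}. What is new is that a two-parameter autoregression between adjacent regions attains them adaptively, with no spectral or volume assumption. Matching lower bounds are given in Theorem~\ref{th:minimax}.

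We then show that such a construction is needed. On the grid, constant prior variance, which is one of the main attractions of DAGAR, forces a polynomially slower rate. A uniformly random ordering is typically inconsistent. The CAR priors and the order-free DAGAR prior do not satisfy our general bound either. These negative results hold for every hyperprior and every data-driven choice of the hyperparameters. All proofs are in the Appendix.

\section{Model}\label{sec:model}

\subsection{Hierarchical setup}\label{sec:setup}

Let $\calG=(V,E)$ be a connected graph with $k\ge2$ vertices, degrees at most $\Delta$, shortest path distances $d_{ij}$ and diameter $\bar d$. Given an ordering of $V$, let $N(i)$ be the set of neighbors of $i$ that precede it. We call these its directed neighbors, write $n_{<i}=|N(i)|$, and call $i$ a \emph{source} if $n_{<i}=0$. For $\theta=(\tau,\rho)\in(0,\infty)\times[0,1)$, the DAGAR model is
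\begin{equation}\label{eq:dagar}
w_i=b_i\sum_{j\in N(i)}w_j+\frac{z_i}{\sqrt{\tau\tau_i}},\qquad
b_i=\frac{\rho}{1+(n_{<i}-1)\rho^2},\qquad
\tau_i=\frac{1+(n_{<i}-1)\rho^2}{1-\rho^2},
\end{equation}
with independent standard normal $z_i$. Its precision matrix is $K_\theta=\tau L^TFL$, where $F=\mathrm{diag}(\tau_i)$ and $(Lw)_i=w_i-b_i\sum_{j\in N(i)}w_j$. We write $\Pi$ for the joint prior of $(\theta,w)$ when $\tau\sim Gamma(2,1)$ and $\rho\sim Unif(0,1)$ independently. These are the hyperpriors in the simulations of \citet{datta19}.

The true surface is a fixed vector $f\in[-1,1]^k$. Unless stated otherwise, the data are
\begin{equation}\label{eq:data}
Y_i=\sqrt{p_i}\,f_i+\xi_i\qquad(i\in V),
\end{equation}
with independent standard normal $\xi_i$ and known $p_i\ge0$. Thus region $i$ supplies an estimate of $f_i$ with precision $p_i$, which plays the role of a population size. Put $P=\mathrm{diag}(p_i)$, $\|g\|_p^2=g^TPg$ and $n=\sum_ip_i$, and assume $n\ge1$. By \emph{equal precisions} we mean $p_i=1$ for all $i$. The error of an estimator is
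\[
\MSE(\hat f,f)=n^{-1}E\|\hat f-f\|_p^2 .
\]

The \emph{posterior mean} $\hat f_\Pi$ is obtained by fitting (\ref{eq:data}) with $w\sim\Pi$ in place of $f$. Our lower bounds cover many more estimators. A \emph{smoother} for a family of precision matrices $\{K_\theta\}$ is any estimator
\begin{equation}\label{eq:smoother}
\hat f=\int(P+K_\theta)^{-1}P^{1/2}Y\;\lambda_Y(d\theta),
\end{equation}
where the probability measure $\lambda_Y$ may depend on the data in any measurable way. This includes posterior means under all hyperpriors, as well as empirical Bayes and cross-validated fits.

\subsection{The skeleton ordering}\label{sec:skeleton}

Call a set of vertices \emph{$r$-separated} if its pairwise distances are at least $r$. Let $J$ be the least integer with $2^J>\bar d$, and let $S_J$ consist of one arbitrary vertex, the root. For $j=J-1,\ldots,0$, carry out the following steps.
\begin{enumerate}
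\item Choose a $2^j$-separated subset $Z_j$ of $\{i:\dist(i,S_{j+1})\ge2^j\}$ that is maximal under inclusion. It may be empty.
\item Join each member of $Z_j$ to $S_{j+1}$ by a shortest path. Let $S_j$ be the union of $S_{j+1}$ and these paths.
\item Append the vertices of $S_j\setminus S_{j+1}$ to the ordering by increasing distance from $S_{j+1}$, breaking ties arbitrarily.
\end{enumerate}
By maximality of $Z_j$,
\begin{equation}\label{eq:dense}
\dist(i,S_j)<2^j\qquad(i\in V).
\end{equation}
Hence $S_0=V$ and every vertex gets a place. We call the result a skeleton ordering. Each $i\in S_j\setminus S_{j+1}$ has a directed neighbor that is one step closer to $S_{j+1}$. We fix one and call it the \emph{predecessor} of $i$. In particular the root is the only source.

The first step is in the spirit of farthest-point clustering \citep{gonzalez85} and of the maximin ordering of \citet{guinness18}. The second step is what adapts the idea to DAGAR. As the model conditions only on adjacent regions, well separated points listed on their own would be independent sources.

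We also consider the \emph{skeleton tree} model, in which $N(i)$ in (\ref{eq:dagar}) is replaced by the predecessor of $i$ alone. This is the DAGAR model of a spanning tree of $\calG$. By Theorem~2 of \citet{datta19}, it has variance $1/\tau$ at every vertex and correlation $\rho$ along every edge of the tree.

\subsection{Recovery of the latent surface}\label{sec:main}

For an integer $\ell\ge1$, let $M(\ell)$ be the largest size of an $\ell$-separated set in $\calG$, and let $\omega_f(\ell)=\max\{|f_i-f_j|:d_{ij}\le\ell\}$. Define
\begin{equation}\label{eq:rate}
\calR(f)=\min_{\ell\ge1}\left\{\omega_f(\ell)^2+\frac{M(\ell)}n\right\}+\frac{\log(k+n)}n .
\end{equation}
Up to a constant, the two terms in braces bound the squared bias and the variance incurred by pooling the regions into districts of radius $\ell$. The best $\ell$ depends on the unknown surface.

\begin{theorem}\label{th:main}
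Let $\Pi$ be the DAGAR prior with a skeleton ordering, and let $f\in[-1,1]^k$.
\begin{enumerate}
\item[(a)] Under (\ref{eq:data}), $\MSE(\hat f_\Pi,f)\le C\,\calR(f)$, where $C$ depends only on $\Delta$.
\item[(b)] Let $0<\alpha<1$ and let $\Pi_\alpha(\cdot\mid Y)$ be the tempered posterior, formed with the likelihood raised to the power $\alpha$. If the $Y_i$ are independent Poisson counts with means $p_ie^{f_i}$, fitted with means $p_ie^{w_i}$, then
\[
E\int\frac1n\sum_ip_i\left(e^{w_i/2}-e^{f_i/2}\right)^2\Pi_\alpha(dw\mid Y)\le C\,\calR(f),
\]
where $C$ depends only on $\Delta$ and $\alpha$. Under (\ref{eq:data}) the same bound holds with integrand $n^{-1}\|w-f\|_p^2$.
\end{enumerate}
Both statements also hold for the skeleton tree model, with constants that do not depend on $\Delta$.
\end{theorem}

The prior does not use $f$ or the $p_i$, so one ordering serves every disease mapped on the same regions. The last assertion answers a difficulty that led \citet{datta19} away from single spanning trees, namely the lack of a rule for choosing one. It holds on all connected graphs, and for given $\theta$ the Gaussian posterior mean and marginal likelihood on a tree take $O(k)$ operations.

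The reason behind the theorem is that, for $\rho$ near one, $w_i$ accumulates innovations along a random walk that moves from $i$ to ever earlier neighbors. Under a skeleton ordering this walk is funneled, in $O(\ell)$ steps on average, onto a set of only $O(\ell M(\ell))$ vertices, and this happens at all scales $\ell$ at once. Correcting the field about once every $\ell$ steps on that set controls it everywhere. At resolution $\ell$ the prior therefore behaves as if it had $O(M(\ell))$ parameters.

We next show that the bound is sharp. For a concave non-decreasing $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$, and for $0<\beta\le1$, define
\begin{align*}
\calF(\omega)&=\{f\in[-1,1]^k:|f_i-f_j|\le\omega(d_{ij})\text{ for all }i,j\},\\
\calF_\beta&=\{f\in[-1,1]^k:|f_i-f_j|\le(d_{ij}/\bar d)^\beta\text{ for all }i,j\}.
\end{align*}

\begin{theorem}\label{th:minimax}
\begin{enumerate}
\item[(a)] Let $\calG$ be any connected graph and suppose $n\ge1$ and $n\,\omega(1)^2\le k$. There are precisions with sum $n$ for which every estimator satisfies
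\[
\sup_{f\in\calF(\omega)}\MSE(\hat f,f)\ge c\min_{\ell\ge1}\left\{\omega(\ell)^2+\frac{M(\ell)}n\right\},
\]
where $c>0$ is an absolute constant.
\item[(b)] Suppose that the precisions are equal and that, for some $d\ge1$ and $C_0\ge1$,
\begin{equation}\label{eq:volume}
C_0^{-1}r^d\le|\{j:d_{ij}\le r\}|\le C_0r^d\qquad(i\in V;\ r=1,\ldots,\bar d).
\end{equation}
Then for every skeleton ordering and every $0<\beta\le1$,
\[
c\,k^{-\frac{2\beta}{2\beta+d}}\le\inf_{\hat f}\sup_{f\in\calF_\beta}\MSE(\hat f,f)\le\sup_{f\in\calF_\beta}\MSE(\hat f_\Pi,f)\le C\,k^{-\frac{2\beta}{2\beta+d}},
\]
where $c,C>0$ depend only on $C_0$, $d$ and $\beta$.
\end{enumerate}
\end{theorem}

The condition in (a) says that neighbors differ by no more than the sampling error of an average region, which is the situation that calls for smoothing. Under it, on every graph, no bound valid for all population patterns can improve on Theorem~\ref{th:main}(a), except in the constant and the last term of (\ref{eq:rate}). Part (b) gives adaptation without any logarithmic loss. For a two-dimensional map the rate is $k^{-\beta/(\beta+1)}$.

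Under (\ref{eq:volume}) the ordering is also cheap. Each level needs one breadth-first search from $S_{j+1}$ and a search of the balls of radius $2^j$ about $Z_j$, whose volumes sum to $O(k)$. The total cost is $O(k\log k)$.

\subsection{Impact of other orderings}\label{sec:order}

Call an ordering \emph{homoskedastic} if under (\ref{eq:dagar}) every $w_i$ has variance $1/\tau$, for all $\theta$. On the grid, Theorem~3 of \citet{datta19} states that the diagonal orderings, which sort the vertices by the sum or the difference of their coordinates, are homoskedastic and have neighbor correlation $\rho$. This interpretability has a price.

\begin{theorem}\label{th:grid}
Let $\calG$ be the $m\times m$ grid with equal precisions, $k=m^2$ and $0<\beta\le1$. There are positive constants $c$, $C$ and $m_0$, depending only on $\beta$, such that the following hold for $m\ge m_0$.
\begin{enumerate}
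\item[(a)] For every homoskedastic ordering there is an $f\in\calF_\beta$ at which every DAGAR smoother has
\[
\MSE(\hat f,f)\ge c\,k^{-3\beta/(4\beta+3)}.
\]
\item[(b)] For a diagonal ordering, $\sup_{f\in\calF_\beta}\MSE(\hat f_\Pi,f)\le C\,k^{-3\beta/(4\beta+3)}$.
\end{enumerate}
\end{theorem}

Since $3\beta/(4\beta+3)<\beta/(\beta+1)$, no ordering of the full grid is both homoskedastic and rate-optimal. For Lipschitz surfaces the two rates are $k^{-3/7}$ and $k^{-1/2}$. Under a sweep, the backward walk drifts in one direction and diffuses in the other, so the model pools data over thin strips of length $\ell$ and width $\sqrt\ell$. It has the bias of bandwidth $\ell$ but averages only $\ell^{3/2}$ observations instead of $\ell^2$. The same diffusive scaling underlies the variance asymptotics of unstable lattice autoregressions \citep{baran04}.

Random orderings often work well for Vecchia approximations \citep{guinness18}. For DAGAR they fail.

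\begin{theorem}\label{th:random}
Suppose that the precisions are equal, and let $f\in[-1,1]^k$ satisfy $k^{-1}\sum_if_i^2\ge\gamma>0$. There are $c,C>0$, depending only on $\Delta$ and $\gamma$, such that for all but a fraction $C/k$ of the $k!$ orderings, every DAGAR smoother has $\MSE(\hat f,f)\ge c$.
\end{theorem}

No amount of smoothness helps here. A typical ordering makes a positive fraction of the regions into sources, whose effects are independent under the prior for every $\rho$.

\subsection{Order-free models}\label{sec:free}

One might hope to avoid the issue by using a prior that needs no ordering. Let $A$ be the adjacency matrix of $\calG$ and $D$ the diagonal matrix of degrees. We consider three families, each with $\tau>0$: the proper and intrinsic CAR precisions $\tau(D-\rho A)$, $0\le\rho\le1$; the precisions $\tau\{\rho(D-A)+(1-\rho)I\}$, $0\le\rho\le1$, of \citet{leroux00}; and the order-free DAGAR precision of \citet{datta19}, which is the average of $K_\theta$ over all orderings. Theorem~\ref{th:main}(a) fails for each of them.

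\begin{theorem}\label{th:car}
There are absolute constants $c,C>0$ and arbitrarily large connected planar graphs with degrees at most five, carrying precisions $p_i\ge1$ with $n\le3k$, with the following properties. For a skeleton ordering, $\sup_{f\in\calF_1}\MSE(\hat f_\Pi,f)\le Ck^{-1/2}$. There is an $f\in\calF_1$ at which every smoother for any of the three families has $\MSE(\hat f,f)\ge ck^{-3/8}$.
\end{theorem}

The graphs consist of a uniformly populated mainland together with towns at the ends of peninsulas. A penalty strong enough to borrow information along a peninsula oversmooths the mainland. The theorem makes no claim against the CAR model on regular grids with equal precisions.

\section{Discussion}\label{sec:disc}

The ordering of a DAGAR model is a modeling decision on a par with the choice of prior family. For Lipschitz surfaces on the grid with equal precisions, the same equations and hyperpriors give a worst-case error that does not tend to zero under a typical ordering, is of order $k^{-3/7}$ under a diagonal sweep, and is of the optimal order $k^{-1/2}$ under a skeleton ordering. This is compatible with the simulations of \citet{datta19}, which compared sweeps with one another on a map of 48 regions. The ratio $k^{1/14}$ between the last two rates grows slowly, we have not optimized constants, and we make no claim about the gain on a particular dataset.

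The skeleton ordering gives up the exact interpretation of $\tau$ and $\rho$, as Theorem~\ref{th:grid} shows it must on the grid. The skeleton tree model restores it for $\tau$, and for $\rho$ along the tree edges, at no cost in the bound.

Several questions remain. We have assumed known precisions and included no intercept or covariates. Our smoothness classes stop at Lipschitz surfaces, whereas the spectral and Vecchia priors cited in Section~\ref{sec:intro} exploit higher smoothness on regular domains. For Poisson counts, and for the spread of the posterior, our guarantee requires tempering. We do not know whether Theorem~\ref{th:main}(b) holds at $\alpha=1$.

\appendix
\section{Proofs}\label{sec:proofs}

Throughout, $c$ and $C$ are positive constants that may change from line to line and depend only on the quantities allowed in the statement being proved. We write $a\asymp b$ for $cb\le a\le Cb$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\Lambda=\log(k+n)$.

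\subsection{Three lemmas on smoothers}

Let $\{K_\theta\}$ be any of the families in Section~\ref{sec:model}. Put $\mu=P^{1/2}f$, so that $Y=\mu+\xi$ and $\|\mu\|^2\le n$, and put
\[
H=H_\theta=P^{1/2}(P+K_\theta)^{-1}P^{1/2}.
\]
This matrix is symmetric with eigenvalues in $[0,1]$, and a smoother satisfies $P^{1/2}\hat f=\int H_\theta Y\lambda_Y(d\theta)$. Completing the square and the Cauchy--Schwarz inequality give, for all $x$ and all $g\ne0$,
\begin{equation}\label{eq:var}
\mu^T(I-H)\mu=\min_h\left\{\|f-h\|_p^2+h^TK_\theta h\right\},\qquad
x^THx\ge\frac{(x^TP^{1/2}g)^2}{\|g\|_p^2+g^TK_\theta g}.
\end{equation}

\begin{lemma}\label{lem:unif}
Let $R$ be a fixed orthogonal projection. There is a random variable $U\ge0$ with $EU\le C\Lambda$, $C$ absolute, such that simultaneously for all $\theta$,
\begin{align*}
|\xi^TX\xi-\tr X|&\le\|X\|_F\sqrt U+U&&\text{for }X\in\{H,\ H^2,\ RH\},\\
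|\xi^Tx|&\le\|x\|\sqrt U+U&&\text{for }x\in\{H\mu,\ (I-H)\mu,\ R(I-H)\mu\}.
\end{align*}
\end{lemma}

\begin{proof}
For the DAGAR families, multiplying $K_\theta$ by $(1-\rho^2)\prod_{r=1}^{k-1}\{1+(r-1)\rho^2\}$ gives a matrix of polynomials in $\theta$ of degree at most $4k$. The other families are already polynomial. By Cramer's rule, the entries of $H_\theta$ are ratios of polynomials of degree at most $4k^2$ with a common non-vanishing denominator.

Let $\epsilon=1/\{k(k+n)\}$. The integer matrix $(\lfloor H_{ij}/\epsilon\rfloor)$ is determined by the signs of at most $Ck^2/\epsilon$ polynomials of degree at most $4k^2$. Now $s\ge2$ polynomials of degree at most $t$ in two real variables take at most $(Cst)^2$ sign patterns in $\{-,0,+\}^s$ \citep{warren68,pollack93}. Hence there are at most $(k+n)^C$ members of $\{H_\theta\}$, which we call representatives, such that each $H_\theta$ is within $1/(k+n)$ of one of them in Frobenius norm.

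Let $U_0$ be the least $t\ge0$ such that the asserted inequalities hold for all representatives with $t$ in place of $U$. For $X$ of operator norm at most one, the Hanson--Wright inequality \citep{rudelson13} bounds $pr(|\xi^TX\xi-\tr X|>u)$ by $2\exp\{-c\min(u^2/\|X\|_F^2,u)\}$. With the Gaussian tail bound this yields $pr(U_0>t)\le12(k+n)^Ce^{-ct}$, so $EU_0\le C\Lambda$. Passing from $H_\theta$ to its representative changes $X$ by at most $2/k$ in Frobenius norm, and $x$ by at most $\sqrt n/(k+n)\le k^{-1/2}$. Therefore $U=2U_0+2\|\xi\|^2/k+3$ has the required properties.
\end{proof}

For a probability distribution $\nu$ of $(\theta,w)$, define
\[
I(\nu)=\KL(\nu\,\|\,\Pi)+E_\nu\|w-f\|_p^2,
\]
where $\KL$ is the Kullback--Leibler divergence. Let $\mathbb P_w$ be the law of the data when the surface is $w$, and let $\phi_w=(d\mathbb P_w/d\mathbb P_f)(Y)$. Jensen's inequality gives the standard bound \citep{barron98}
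\begin{equation}\label{eq:elbo}
-E\log\int\phi_w^\alpha\,d\Pi\le\KL(\nu\,\|\,\Pi)+\alpha E_\nu\KL(\mathbb P_f\,\|\,\mathbb P_w)\qquad(0<\alpha\le1).
\end{equation}
The next lemma is akin to the risk bounds for exponential weighting of \citet{leung06} and \citet{dalalyan12}.

\begin{lemma}\label{lem:upper}
For the DAGAR prior with any ordering, or the skeleton tree prior, and for every $\nu$, we have $n\,\MSE(\hat f_\Pi,f)\le C\{I(\nu)+\Lambda\}$ with $C$ absolute.
\end{lemma}

\begin{proof}
Given $\theta$, the marginal distribution of $Y$ under the model is centered Gaussian with precision $I-H$. So $\phi_\theta=\int\phi_w\,\Pi(dw\mid\theta)$ satisfies
\[
-2\log\phi_\theta=-\log\det(I-H)+\mu^T(I-H)\mu+2\xi^T(I-H)\mu-\xi^TH\xi .
\]
Let $r=\mu^T(I-H)\mu+\tr H^2$. This number bounds each of $\|(I-H)\mu\|^2$, $\|H\|_F^2$ and $\|H^2\|_F^2$. Since $-\log\det(I-H)\ge\tr H+\frac12\tr H^2$, Lemma~\ref{lem:unif} gives
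\[
-2\log\phi_\theta\ge r/2-3\sqrt{rU}-3U\ge r/4-12U .
\]
It also gives
\[
\|HY-\mu\|^2\le2\|(I-H)\mu\|^2+2\xi^TH^2\xi\le3r+3U\le-24\log\phi_\theta+147U .
\]
Average this over the posterior of $\theta$. By convexity, the average of the left side is at least $\|\hat f_\Pi-f\|_p^2$. The average of $-\log\phi_\theta$ is at most $-\log\int\phi_\theta\,d\Pi$, because the difference is the divergence of the posterior of $\theta$ from its prior. Now take expectations and use (\ref{eq:elbo}) with $\alpha=1$ and $\KL(\mathbb P_f\|\mathbb P_w)=\|w-f\|_p^2/2$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $c_0>0$ and let $R$ be an orthogonal projection of rank $q$. Suppose that $\|\mu\|^2\le q/c_0$, and that for every $\theta$ at least one of $\tr(RH)$ and $\mu^T(I-H)\mu$ is at least $c_0q$. There are $c,C>0$ depending only on $c_0$ such that, if $q\ge C\Lambda$, every smoother has $\MSE(\hat f,f)\ge cq/n$.
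\end{lemma}

\begin{proof}
Both quantities are non-negative, and $\|RH\|_F^2\le q$. Put $\zeta=R\xi-\mu$. By Lemma~\ref{lem:unif}, for all $\theta$,
\begin{align*}
\zeta^T(HY-\mu)&=\xi^TRH\xi+\mu^T(I-H)\mu-\xi^TH\mu-\xi^TR(I-H)\mu\\
&\ge c_0q-(\sqrt q+2\|\mu\|)\sqrt U-3U .
\end{align*}
By Markov's inequality, with probability at least $1/2$ we have both $U\le4EU$ and $\|R\xi\|^2\le4q$. On this event, if $q/\Lambda$ is large enough, the last display is at least $c_0q/2$ for all $\theta$, and $\|\zeta\|^2\le Cq$. Since $\zeta$ does not depend on $\theta$, integrating against $\lambda_Y$ gives $\zeta^TP^{1/2}(\hat f-f)\ge c_0q/2$. Hence $\|\hat f-f\|_p^2\ge cq$ on the event.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

In this subsection $\Delta$ is used only as a bound on $n_{<i}$, so for the skeleton tree model we may take $\Delta=1$. The \emph{backward walk} moves from a vertex $i$ to a uniformly chosen member of $N(i)$, and ends at a source. It never visits a vertex twice. For $j>J$ set $S_j=S_J$.

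\begin{lemma}\label{lem:skeleton}
Let $\ell=2^j$ with $j\ge0$. Then $|S_j|\le4\ell M(\ell)$, and from any starting vertex the backward walk visits on average at most $2\Delta\ell$ vertices outside $S_j$.
\end{lemma}

\begin{proof}
Let $j\le h<J$ and $r=2^h$. On the path that joins $z\in Z_h$ to $S_{h+1}$, mark the vertices whose distance from $z$ is a multiple of $\ell$ and at most $(r-\ell)/2$. As $r/\ell$ is a power of two, there are at least $r/(2\ell)$ of them. By (\ref{eq:dense}) the path adds fewer than $2r$ vertices, hence at most $4\ell$ per mark.

Marks on one path are $\ell$-separated because it is a shortest path. Marks on different paths of level $h$ are at least $r-(r-\ell)=\ell$ apart. Each mark of level $h$ is at distance at least $r-(r-\ell)/2\ge\ell$ from $S_{h+1}$, which contains the root and all marks of higher levels. So the root and the marks together form an $\ell$-separated set, and $|S_j|\le1+4\ell\{M(\ell)-1\}$.

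For the second claim, let $i\in S_h\setminus S_{h+1}$. No member of $N(i)$ is farther from $S_{h+1}$ than $i$ is, and the predecessor of $i$ is closer. So while the walk is in $S_h\setminus S_{h+1}$, its distance from $S_{h+1}$ never increases, and decreases at each step with probability at least $1/\Delta$. This distance is less than $2^{h+1}$, and the walk never leaves $S_{h+1}$ after entering it. The expected number of visits to $S_h\setminus S_{h+1}$ is thus at most $\Delta2^{h+1}$. Sum over $h<j$.
\end{proof}

We now build a distribution $\nu$ by adding to the autoregression a small drift toward $f$ on a set $S$. This is a discrete counterpart of the use of controlled drifts in \citet{boue98}. Consider any ordering with a single source, labeled $1$, a set $S\ni1$ and an integer $\ell\ge1$. Put $\kappa_1=1$, $\kappa_i=1/\ell$ for the other members of $S$, and $\kappa_i=0$ off $S$. Stop the backward walk with probability $\kappa_i$ when it visits $i$. Let $\Gamma_{ij}$ be the probability that the stopped walk from $i$ visits $j$, with $\Gamma_{ii}=1$, and define
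\[
v_i=\max_{h\in\{i\}\cup N(i)}\sum_j\Gamma_{hj}^2\ \in[1,k].
\]

\begin{lemma}\label{lem:steer}
Suppose that $\sum_j\Gamma_{ij}\le(2\Delta+1)\ell$ for all $i$. Let $v\in[1,k]$ satisfy $\sum_{i\in S}v_i\le|S|v$ and $\sum_ip_iv_i\le nv$. Then there is a $\nu$ with
\[
I(\nu)\le C\left\{n\,\omega_f(\ell)^2+|S|v/\ell^2+\Lambda\right\},
\]
where $C$ depends only on $\Delta$. Under $\nu$ and given $\theta$, each $w_i-f_i$ is Gaussian with mean in $[-2,2]$ and variance at most $2v_i/v$.
\end{lemma}

\begin{proof}
Write $\omega=\omega_f(\ell)\le2$ and $\delta=(\omega^2+1/n)/(5v)$, so that $1/(5kn)\le\delta\le1/v$. Under $\nu$, let $\theta$ follow its prior conditioned on
\[
1/k\le\tau\le2/k,\qquad\delta/(2k)\le1-\rho\le\delta/k .
\]
This event has prior probability at least $c\delta/k^3$, so the conditioning contributes at most $C\Lambda$ to $\KL(\nu\|\Pi)$.

For $i\ne1$ let $\bar w_i$ be the average of $w$ over $N(i)$. Under (\ref{eq:dagar}), $w_i$ has conditional mean $a_i\bar w_i$, where $a_i=n_{<i}b_i$, and conditional variance $\sigma_i^2=1/(\tau\tau_i)$. For the chosen values of $\theta$,
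\begin{equation}\label{eq:sigma}
\frac\delta{4\Delta}\le\sigma_i^2\le2\delta,\qquad
|1-a_i|=\frac{(1-\rho)\,|1-(n_{<i}-1)\rho|}{1+(n_{<i}-1)\rho^2}\le\frac{\Delta\delta}k .
\end{equation}
Put $\sigma_1^2=\delta$. Given $\theta$, define $w$ under $\nu$ by
\[
w_1=f_1+\sigma_1z_1,\qquad w_i=(1-\kappa_i)\bar w_i+\kappa_if_i+\sigma_iz_i\quad(i\ne1).
\]
Solving the recursion gives $w_i=\sum_j\Gamma_{ij}(\kappa_jf_j+\sigma_jz_j)$. Given $\theta$, the variance of $w_i$ is therefore at most $2\delta\sum_j\Gamma_{ij}^2$, and its mean is the expected value of $f$ at the vertex where the walk stops. This proves the last assertion.

Along a walk of $t$ steps, $f$ changes by at most $(1+t/\ell)\omega$. Hence the mean of $w_i$ is within $(2\Delta+2)\omega$ of $f_i$, and
\begin{equation}\label{eq:moment}
E_\nu(w_h-f_h)^2\le C(\omega^2+\delta v_i)\qquad(h\in\{i\}\cup N(i)).
\end{equation}
In particular $E_\nu\|w-f\|_p^2\le Cn(\omega^2+\delta v)\le C(n\omega^2+1)$.

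It remains to bound the divergence between the two laws of $w$ given $\theta$, which we do by the chain rule. The source contributes $\frac12\{\tau\delta+\tau f_1^2-1-\log(\tau\delta)\}\le C\Lambda$. At any other vertex the two conditional variances agree, and the contribution is
\[
E_\nu\frac{\{\kappa_i(f_i-\bar w_i)+(1-a_i)\bar w_i\}^2}{2\sigma_i^2}.
\]
By (\ref{eq:moment}) and $\omega_f(1)\le\omega$, we have $E_\nu(f_i-\bar w_i)^2\le C(\omega^2+\delta v_i)$ and $E_\nu\bar w_i^2\le Ck$. By (\ref{eq:sigma}) and $\omega^2/\delta\le5v$, these contributions sum to at most
\[
\frac C{\ell^2}\sum_{i\in S}\left(\frac{\omega^2}\delta+v_i\right)+Ck\cdot\frac{\delta^2}{k^2}\cdot\frac k\delta\le\frac{C|S|v}{\ell^2}+C .\qedhere
\]
\end{proof}

To prove the theorem, take $\ell=2^j$ and $S=S_j$. The stopped walk makes on average at most $\ell$ visits to $S$ and, by Lemma~\ref{lem:skeleton}, at most $2\Delta\ell$ other visits. So $\sum_h\Gamma_{ih}\le(2\Delta+1)\ell$ for all $i$. As $\Gamma_{ih}\le1$, Lemma~\ref{lem:steer} applies with $v=\max_iv_i\le(2\Delta+1)\ell$. Since $|S|\le4\ell M(\ell)$, it gives
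\[
I(\nu)\le C\{n\,\omega_f(\ell)^2+M(\ell)+\Lambda\}.
\]
Rounding an arbitrary $\ell$ up to a power of two does not increase $M(\ell)$ and at most doubles $\omega_f(\ell)$. Hence one of these $\nu$ has $I(\nu)\le Cn\calR(f)$, and (a) follows from Lemma~\ref{lem:upper}.

For (b) we use the standard argument for tempered posteriors \citep{zhang06,bhattacharya19}. Let $G(w)=-\log E\phi_w^\alpha$. By Jensen's inequality,
\[
\int G\,d\Pi_\alpha(\cdot\mid Y)\le\log\int e^{G(w)}\phi_w^\alpha\,d\Pi-\log\int\phi_w^\alpha\,d\Pi .
\]
The first integral on the right has expectation one, so its logarithm has non-positive expectation. Thus $E\int G\,d\Pi_\alpha(\cdot\mid Y)$ is at most the right side of (\ref{eq:elbo}). For Gaussian data, $G(w)=\alpha(1-\alpha)\|w-f\|_p^2/2$ and we are done. For Poisson data,
\[
G(w)=\sum_ip_i\left\{\alpha e^{w_i}+(1-\alpha)e^{f_i}-e^{\alpha w_i+(1-\alpha)f_i}\right\}\ge\min(\alpha,1-\alpha)\sum_ip_i\left(e^{w_i/2}-e^{f_i/2}\right)^2,
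\]
because the left side is concave in $\alpha$ and equality holds at $\alpha=0,\frac12,1$. Also
\[
\KL(\mathbb P_f\|\mathbb P_w)=\sum_ip_ie^{f_i}\{e^{w_i-f_i}-1-(w_i-f_i)\}.
\]
A Gaussian variable $Z$ with mean $a\in[-2,2]$ and variance $s\le2$ has $E(e^Z-1-Z)=e^{a+s/2}-1-a\le C(a^2+s)$. By the last assertion of Lemma~\ref{lem:steer}, $E_\nu\KL(\mathbb P_f\|\mathbb P_w)\le CE_\nu\|w-f\|_p^2$. The right side of (\ref{eq:elbo}) is therefore at most $CI(\nu)$, which proves (b). \qed

\subsection{Proof of Theorem \ref{th:minimax}}

We use the usual hypercube bound. Suppose $f=\sum_{z\in Z}\epsilon_zg_z$, where the $\epsilon_z$ are independent and uniform on $\{0,1\}$ and the $g_z$ have disjoint supports with $\|g_z\|_p\le C$. The posterior of each $\epsilon_z$ is that of a test between two unit-variance normal distributions whose means differ by at most $C$. So every estimator has average $\MSE$ at least $c\sum_z\|g_z\|_p^2/n$. Only the values of $f$ where $p_i>0$ matter for this argument.

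(a) Let $Z$ be an $\ell$-separated set of size $M(\ell)$. Put $p_i=n/M(\ell)$ on $Z$ and $p_i=0$ elsewhere, and let $a^2=\min\{\omega(\ell)^2,M(\ell)/n\}$ with $a\ge0$. For $B\subseteq Z$ define $f_i=\max_{z\in B}\{a-\omega(d_{iz})\}_+$, with $f=0$ if $B$ is empty. As $\omega$ is subadditive, $f\in\calF(\omega)$. Moreover $f=a$ on $B$ and $f=0$ on $Z\setminus B$. For these precisions the minimax error is thus at least $ca^2$.

Let $\ell_0$ be the largest $\ell\le\bar d+1$ with $\omega(\ell)^2\le M(\ell)/n$. It exists since $M(1)=k$. If $\ell_0\le\bar d$, the choices $\ell=\ell_0$ and $\ell=\ell_0+1$ give the lower bounds $c\,\omega(\ell_0)^2$ and $cM(\ell_0+1)/n$. The larger of them suffices, because $\omega(\ell_0+1)\le2\omega(\ell_0)$. If $\ell_0=\bar d+1$, then $M(\ell_0)=1$ and the minimum in the theorem is at most $2/n$. The two constant surfaces $0$ and $n^{-1/2}$ then give the lower bound $c/n$.

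(b) Condition (\ref{eq:volume}) bounds the degrees by $C_0$ and gives $k\asymp\bar d^{\,d}$. It also gives $M(\ell)\asymp k/\ell^d$ for $1\le\ell\le2\bar d$. Indeed, around a largest $\ell$-separated set, the balls of radius $\lfloor(\ell-1)/2\rfloor$ are disjoint and those of radius $\ell$ cover $V$. Take $\ell=\lceil\bar d^{\,2\beta/(2\beta+d)}\rceil$ and $a=(\ell/\bar d)^\beta$. Then $a^2\asymp\ell^{-d}\asymp k^{-2\beta/(2\beta+d)}$, and Theorem~\ref{th:main} gives the upper bound.

For the lower bound, let $Z$ be a $2\ell$-separated set of size $M(2\ell)$ and put $g_z(i)=a(1-d_{iz}/\ell)_+$. These functions have disjoint supports, and $\|g_z\|^2\asymp a^2\ell^d\asymp1$. The sum of any subcollection equals its maximum, so its increments are at most $a\min(d_{ij}/\ell,1)\le(d_{ij}/\bar d)^\beta$. All such sums lie in $\calF_\beta$, and the hypercube bound gives $cM(2\ell)/k\asymp\ell^{-d}$. \qed

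\subsection{Proof of Theorem \ref{th:grid}}

Write the vertices as $(x,y)$ with $1\le x,y\le m$. Let $(r_y,y)$ be the earliest vertex in row $y$. We first show that a homoskedastic ordering sweeps a fixed fraction of the grid in one direction.

\begin{lemma}\label{lem:sweep}
Let $m\ge4$ and let the ordering be homoskedastic. After a symmetry of the square, there is a rectangle with $\lfloor m/2\rfloor$ columns and at least $m/4$ rows in which every vertex with $x\ne r_y$ has exactly two directed neighbors, namely $(x,y-1)$ and $(x-\mathrm{sign}(x-r_y),y)$.
\end{lemma}

\begin{proof}
Take $\tau=1$ and let $n_{<i}\ge2$. Computing the variance of $w_i$ from (\ref{eq:dagar}), with all variances equal to one, shows that the average of $cov(w_j,w_h)$ over distinct $j,h\in N(i)$ is $\rho^2$.

Let $B$ be the matrix with $B_{ij}=1$ if $j\in N(i)$ and $B_{ij}=0$ otherwise. As $\rho\to0$ we have $L=I-\rho B+O(\rho^3)$ and $F=I+O(\rho^2)$. So for distinct non-adjacent $j$ and $h$,
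\[
cov(w_j,w_h)=\rho^2t_{jh}+O(\rho^3),\qquad t_{jh}=\{B^2+(B^T)^2+BB^T\}_{jh}.
\]
Here $t_{jh}$ counts the common neighbors of $j$ and $h$ that do not come after both. Distinct $j,h\in N(i)$ are non-adjacent and have at most one common neighbor besides $i$, so $t_{jh}\le1$. As the average is one, $t_{jh}=1$ for every such pair.

This has two consequences. First, no vertex has two directed neighbors on opposite sides. Hence, along each row and each column, the vertices get later as one moves away from the earliest vertex of that line. Second, each unit square has exactly one corner that comes after both adjacent corners. The last corner is one, and a second would be opposite to it and would force $t_{jh}=0$ for the other two.

Thus $n_{<i}\le2$ for all $i$, and the vertices with $n_{<i}=2$ correspond one-to-one to the $(m-1)^2$ unit squares. If there are $s$ sources, counting edges gives $2m(m-1)=(m^2-s)+(m-1)^2$, so $s=1$. Every initial segment of the ordering is therefore connected, and its projections on the two axes are intervals.

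Stop when one of these intervals first has $\lfloor m/2\rfloor$ elements. By symmetry it is the interval of columns. At least $m/4$ rows lie on one side of the segment, and by symmetry they lie above it. Each of these columns has its earliest vertex in the segment. These columns and rows form the required rectangle.
\end{proof}

In both parts of the proof we use
\[
W=\lceil m^{2\beta/(4\beta+3)}\rceil,\qquad\ell=W^2,\qquad a=\tfrac12(\ell/\bar d)^\beta .
\]
Then $a^2\asymp W^{-3}\asymp k^{-3\beta/(4\beta+3)}$ and $W^3\le Cm^{6/7}$. We take $m$ large, so that in particular $W\ge3$ and $\ell\le\bar d$.

\medskip\noindent\emph{Part (a).} In the coordinates of Lemma~\ref{lem:sweep}, let $f(x,y)=a\dist(y,4\ell\mathbb Z)/\ell$. Its increments are at most $a\min(d_{ij}/\ell,2)\le(d_{ij}/\bar d)^\beta$, so $f\in\calF_\beta$.

We first construct disjoint tubes that follow the drift of the autoregression. Take a band of rows $y_0\le y\le y_0+\ell$ of the rectangle, with $y_0\in\ell+4\ell\mathbb Z$. In this band $f\ge a$ and $f(x,y)-f(x,y-1)=a/\ell$. Take a column $x_0\in4W\mathbb Z$ of the rectangle at distance more than $\ell+2W$ from its sides. Define a center line by $c_{y_0-1}=x_0$ and $c_y=c_{y-1}+s_y$, where $s_y=1$ if $c_{y-1}\ge r_y$ and $s_y=-1$ otherwise. The associated tube is
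\[
T=\{(x,y):y_0\le y\le y_0+\ell,\ |x-c_y|<2W\}.
\]
The gap between two center lines in a band never shrinks, so the tubes are disjoint. Their number is of order $m^2/W^3\ge cm^{8/7}$. Discard those that contain one of the $m$ vertices $(r_y,y)$. There remain $q\asymp m^2/W^3$ tubes, and $\|f\|^2\le4a^2m^2\le Cq$.

In a remaining tube, row $y$ contains $(c_{y-1},y)$ and lies on one side of $r_y$. Hence, for every vector $h$,
\begin{equation}\label{eq:tube}
(Lh)(x,y)=h(x,y)-b\,h(x-s_y,y)-b\,h(x,y-1)\quad\text{on }T,\qquad b=\frac\rho{1+\rho^2},
\end{equation}
and $\tau\tau_i=t:=\tau(1+\rho^2)/(1-\rho^2)$ on $T$. Put $\eta=1-2b\ge0$ and $\lambda=\eta+1/\ell$.

Let $\psi(z)=(1-z^2/W^2)_+^2$, and let $\chi(y)=\sin\{\pi(y-y_0)/\ell\}$ in the band and $\chi(y)=0$ outside it. The first differences of $\chi$ and the second difference $\nabla^2\psi(z)=\psi(z+1)-2\psi(z)+\psi(z-1)$ are at most $C/\ell$ in absolute value. Define
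\[
g(x,y)=\chi(y)\psi(x-c_y),\qquad u(x,y)=\chi(y)\psi(x-c_{y-1}).
\]
Their supports, and all neighbors of their supports, lie in $T$. So $Lg$ and $L^Tu$ vanish off $T$. On $T$, with $z=x-c_y$ and $z'=x-c_{y-1}$, equation (\ref{eq:tube}) gives
\begin{align*}
(Lg)(x,y)&=\eta\chi(y)\psi(z)-b\chi(y)\nabla^2\psi(z)+b\{\chi(y)-\chi(y-1)\}\psi(z+s_y),\\
(L^Tu)(x,y)&=\eta\chi(y)\psi(z')-b\chi(y)\nabla^2\psi(z')+b\{\chi(y)-\chi(y+1)\}\psi(z'-s_y).
\end{align*}
Since $|T|\asymp W^3$, we obtain
\begin{equation}\label{eq:test}
\|g\|^2\asymp\|u\|^2\asymp\sum_iu_i\asymp W^3,\qquad\|Lg\|^2+\|L^Tu\|^2\le C\lambda^2W^3 .
\end{equation}

Let $R$ project onto the span of the $q$ vectors $g$, one for each tube. They are orthogonal and do not depend on $\theta$. We verify the hypothesis of Lemma~\ref{lem:lower} in two cases.

Suppose $t\lambda^2\le1$. Then $g^TK_\theta g=t\|Lg\|^2\le C\|g\|^2$, and (\ref{eq:var}) gives $g^THg\ge c\|g\|^2$. Hence $\tr(RH)\ge cq$.

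Suppose $t\lambda^2>1$. On $T$ we have $Lf=\eta f+ba/\ell\ge a(\eta+b/\ell)\ge a\lambda/2$, where the last step uses $\eta+2b=1$. For any $h$, with $\|\cdot\|_T$ the Euclidean norm over $T$, (\ref{eq:test}) gives
\[
ca\lambda W^3\le u^TLf=(L^Tu)^T(f-h)+u^TLh\le CW^{3/2}\left(\lambda\|f-h\|_T+\|Lh\|_T\right).
\]
As $t>\lambda^{-2}$, it follows that $\|f-h\|_T^2+t\|Lh\|_T^2\ge ca^2W^3\ge c$. Summing over the tubes and using (\ref{eq:var}) gives $f^T(I-H)f\ge cq$.

Since $q/\Lambda\to\infty$, Lemma~\ref{lem:lower} yields $\MSE(\hat f,f)\ge cq/m^2\ge cW^{-3}$.

\medskip\noindent\emph{Part (b).} By symmetry, order the vertices by increasing $x+y$. We apply Lemma~\ref{lem:steer} with $S=V$, so that $\sum_j\Gamma_{ij}\le\ell$. Let $i=(x,y)$ and $h=\min(x,y)-1$. The walk from $i$ is on a different diagonal at each step, and survives $t$ steps with probability at most $e^{-t/\ell}$. For $t\le h$, its position given survival has a symmetric binomial distribution, whose squared probabilities sum to $\binom{2t}t4^{-t}\le(t+1)^{-1/2}$. Therefore
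\[
\sum_j\Gamma_{ij}^2\le\sum_{t\ge0}\frac{e^{-2t/\ell}}{\sqrt{t+1}}+\sum_{t>h}e^{-2t/\ell}\le C\left(\sqrt\ell+\ell e^{-2h/\ell}\right).
\]
The same bound holds for $v_i$, since $h$ drops by at most one at a directed neighbor. At most $2m$ vertices share a value of $h$. So the average $v$ of the $v_i$ is at most $C(\sqrt\ell+\ell^2/m)\le CW$. For $f\in\calF_\beta$, Lemmas~\ref{lem:steer} and~\ref{lem:upper} give $\MSE(\hat f_\Pi,f)\le C(a^2+W/\ell^2+\Lambda/k)\le CW^{-3}$. \qed

\subsection{Proof of Theorem \ref{th:random}}

Generate a uniform ordering by sorting independent uniform labels. Call $i$ \emph{enclosed} if every neighbor of $i$ comes after $i$ and after all vertices at distance two from $i$. A vertex is a source with probability at least $1/(\Delta+1)$, and is enclosed with probability at least $1/(\Delta^2+1)!$. Both events depend only on the labels within distance two. Hence the number of enclosed vertices and the sum of $f_i^2$ over the sources both have mean at least $ck$ and variance at most $Ck$. By Chebyshev's inequality, both are at least $ck$, with a smaller $c$, outside a fraction $C/k$ of the orderings. Fix such an ordering, and recall that $\tau_i=1$ at a source.

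If $\tau\ge1$, then (\ref{eq:var}) gives
\[
f^T(I-H)f\ge\sum_{i\text{ source}}\min_{h_i}\{(f_i-h_i)^2+h_i^2\}=\frac12\sum_{i\text{ source}}f_i^2\ge ck .
\]
If $\tau<1$, let $i$ be enclosed and let $g$ be the $i$th column of $L^{-1}$. Then $g_i=1$ and $g^TK_\theta g=\tau<1$. The only descendants of $i$ are its neighbors, so $g$ has at most $\Delta+1$ non-zero entries. Each is at most $2^\Delta$, because $b_j\le1$ at every vertex that is not a source. By (\ref{eq:var}), $H_{ii}\ge1/(\|g\|^2+1)\ge c$, and so $\tr H\ge ck$.

Lemma~\ref{lem:lower} with $R=I$ proves the theorem for large $k$. For the remaining $k$ it is vacuous once $C$ is increased. \qed

\subsection{Proof of Theorem \ref{th:car}}

Let $\calE(h)=h^T(D-A)h$ be the sum of $(h_i-h_j)^2$ over the edges. We claim that on a connected graph with degrees at most five, for each member $K_\theta$ of the three families, there are $t,s\ge0$ such that
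\begin{equation}\label{eq:equiv}
h^TK_\theta h\asymp t\,\calE(h)+s\|h\|^2\qquad\text{for all }h,
\end{equation}
with absolute constants. This is immediate for the second family. For the first, use $D-\rho A=\rho(D-A)+(1-\rho)D$.

For the order-free family, $(1-\rho^2)h^TK_\theta h/\tau$ is the expectation over a uniform ordering of
\[
\sum_i\{1+(n_{<i}-1)\rho^2\}(Lh)_i^2 .
\]
A source contributes $(1-\rho^2)h_i^2$. At other vertices $|1-n_{<i}b_i|\le5(1-\rho)$, by the identity in (\ref{eq:sigma}). So the sum is at most $C\{\calE(h)+(1-\rho)\|h\|^2\}$. Conversely, $i$ is a source with probability at least $1/6$. For each neighbor $j$, we have $N(i)=\{j\}$ with probability at least $1/30$, and then $i$ contributes $(h_i-\rho h_j)^2$. As $(h_i-h_j)^2\le2(h_i-\rho h_j)^2+2(1-\rho)h_j^2$, the expectation is at least $c\{\calE(h)+(1-\rho)\|h\|^2\}$. This proves (\ref{eq:equiv}).

Let $m$ be a large eighth power. At each of $q=m^{5/4}$ distinct vertices of the $m\times m$ grid, attach a path with $m^{1/2}$ new vertices. The graph is planar with degrees at most five, $k\asymp m^2$ and $\bar d\asymp m$. Put $p_i=m^{3/4}$ at the free end of each path and $p_i=1$ elsewhere, so that $k\le n\le3k$.

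Moving each vertex of a $4\sqrt m$-separated set to its nearest grid vertex gives a $2\sqrt m$-separated set of the same size. So $M(4\sqrt m)\le Cm$. For $f\in\calF_1$ we have $\omega_f(4\sqrt m)^2\le C/m$, and Theorem~\ref{th:main} gives $\MSE(\hat f_\Pi,f)\le C/m\le Ck^{-1/2}$.

For the lower bound, let $\ell=m^{5/8}$ and $a=\ell/(\pi\bar d)$. Put $f(x,y)=a\cos(\pi y/\ell)$ on the grid, and extend $f$ to be constant along each attached path. Then $f\in\calF_1$ and $\|\mu\|^2\le na^2\le Cq$. Let $V'$ consist of the grid vertices with $y\le m-\ell$, so that $\|f\|_{V'}^2\ge ca^2m^2\ge cq$. Let $R$ be the coordinate projection onto the $q$ free ends.

Suppose $t\le\ell^2$ and $s\le1$. Let $g$ rise linearly from zero on the grid to one at a free end $i$, and vanish off that path. Then $\calE(g)=m^{-1/2}$ and $\|g\|^2\le m^{1/2}$, so $\|g\|_p^2+g^TK_\theta g\le Cm^{3/4}$. By (\ref{eq:var}), $H_{ii}\ge c$, and hence $\tr(RH)\ge cq$.

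Otherwise $s>1$ or $t>\ell^2$. For every $h$ we have both
\[
\|f\|_{V'}\le\|f-h\|_p+\|h\|\qquad\text{and}\qquad2\|f\|_{V'}\le2\|f-h\|_p+\ell\,\calE(h)^{1/2}.
\]
The second inequality follows from $f(x,y+\ell)=-f(x,y)$, on writing $h(x,y+\ell)-h(x,y)$ as a sum of $\ell$ differences along edges. In either case (\ref{eq:equiv}) and (\ref{eq:var}) give $\mu^T(I-H)\mu\ge cq$.

Lemma~\ref{lem:lower} now yields $\MSE(\hat f,f)\ge cq/n\ge cm^{-3/4}\ge ck^{-3/8}$. \qed

\begin{thebibliography}{99}

\bibitem[Baran et~al.(2004)]{baran04}
Baran, S., Pap, G., and van Zuijlen, M. C.~A. (2004). Asymptotic inference for an unstable spatial AR model. \emph{Statistics}, 38:465--482.

\bibitem[Barron(1998)]{barron98}
Barron, A.~R. (1998). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In \emph{Bayesian Statistics 6}. Oxford University Press.

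\bibitem[Besag(1974)]{besag74}
Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{Journal of the Royal Statistical Society, Series B}, 36:192--236.

\bibitem[Bhattacharya et~al.(2019)]{bhattacharya19}
Bhattacharya, A., Pati, D., and Yang, Y. (2019). Bayesian fractional posteriors. \emph{Annals of Statistics}, 47:39--66.

\bibitem[Bou\'e and Dupuis(1998)]{boue98}
Bou\'e, M. and Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. \emph{Annals of Probability}, 26:1641--1659.

\bibitem[Castillo et~al.(2014)]{ckp14}
Castillo, I., Kerkyacharian, G., and Picard, D. (2014). Thomas Bayes' walk on manifolds. \emph{Probability Theory and Related Fields}, 158:665--710.

\bibitem[Dalalyan and Salmon(2012)]{dalalyan12}
Dalalyan, A.~S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. \emph{Annals of Statistics}, 40:2327--2355.

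\bibitem[Datta et~al.(2019)]{datta19}
Datta, A., Banerjee, S., Hodges, J.~S., and Gao, L. (2019). Spatial disease mapping using directed acyclic graph auto-regressive (DAGAR) models. \emph{Bayesian Analysis}, 14:1221--1244. arXiv:1704.07848.

\bibitem[Gonzalez(1985)]{gonzalez85}
Gonzalez, T.~F. (1985). Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science}, 38:293--306.

\bibitem[Guinness(2018)]{guinness18}
Guinness, J. (2018). Permutation and grouping methods for sharpening Gaussian process approximations. \emph{Technometrics}, 60:415--429.

\bibitem[Kirichenko and van Zanten(2017)]{kvz17}
Kirichenko, A. and van Zanten, H. (2017). Estimating a smooth function on a large graph by Bayesian Laplacian regularisation. \emph{Electronic Journal of Statistics}, 11:891--915.

\bibitem[Kulkarni and Posner(1995)]{kulkarni95}
Kulkarni, S.~R. and Posner, S.~E. (1995). Rates of convergence of nearest neighbor estimation under arbitrary sampling. \emph{IEEE Transactions on Information Theory}, 41:1028--1039.

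\bibitem[Leroux et~al.(2000)]{leroux00}
Leroux, B.~G., Lei, X., and Breslow, N. (2000). Estimation of disease rates in small areas: a new mixed model for spatial dependence. In \emph{Statistical Models in Epidemiology, the Environment, and Clinical Trials}, pages 179--191. Springer.

\bibitem[Leung and Barron(2006)]{leung06}
Leung, G. and Barron, A.~R. (2006). Information theory and mixing least-squares regressions. \emph{IEEE Transactions on Information Theory}, 52:3396--3410.

\bibitem[Madrid Padilla et~al.(2018)]{padilla18}
Madrid Padilla, O.~H., Sharpnack, J., Scott, J.~G., and Tibshirani, R.~J. (2018). The DFS fused lasso: linear-time denoising over general graphs. \emph{Journal of Machine Learning Research}, 18. arXiv:1608.03384.

\bibitem[Pollack and Roy(1993)]{pollack93}
Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 316:573--577.

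\bibitem[Rudelson and Vershynin(2013)]{rudelson13}
Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electronic Communications in Probability}, 18(82):1--9.

\bibitem[Szab\'o and Zhu(2024)]{szabo24}
Szab\'o, B. and Zhu, Y. (2024). Vecchia Gaussian processes: probabilistic properties, minimax rates and methodological developments. arXiv:2410.10649.

\bibitem[Warren(1968)]{warren68}
Warren, H.~E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society}, 133:167--178.

\bibitem[Zhang(2006)]{zhang06}
Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34:2180--2210.

\end{thebibliography}
\end{document}
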